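# A Note on Sparse Products of Generic Matrices and the Cost of Reading the Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many entries of two dense real $N\times N$ matrices $A$ and $B$ must be read in order to find a sparse product $C=AB$. In the worst case the answer is $\Omega(N^2)$. Typical factorizations need far fewer. If $C$ is invertible and has at most $k=o(N)$ nonzero entries in each row and column, then $(2+o(1))N^{3/2}k^{1/2}$ entries determine $C$ for almost every factorization, and the constant 2 is optimal. When $C$ is fixed, $B$ is Gaussian and $A=CB^{-1}$, we also obtain running times sublinear in the input size. For example, if $k$ and the condition number of $C$ are $N^{o(1)}$, then with high probability $C$ can be computed to $N^{o(1)}$ bits of accuracy using $O(N^{11/6+\epsilon})$ arithmetic operations.

*Key words:* matrix multiplication, sublinear algorithms, query complexity, compressed sensing

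## 1 Introduction

Quadratic time is the usual target for matrix multiplication, since the input has $2N^2$ entries. Iwen and Spencer [10] used compressed sensing to reach this target for sparse products.

**Theorem 1 ([10])** *Let $\beta<.29462$ and $\epsilon>0$. If $AB$ has $O(N^\beta)$ nonzero entries per column, then it can be computed with $O(N^{2+\epsilon})$ operations.*

Current rectangular multiplication bounds [16] extend this to every $\beta<1/2$. Later algorithms handle unevenly distributed nonzeros, sparse factors and noise [1,3,4,9,12], and some are optimal in the worst case [3]. For dense factors all of them read the entire input. In the worst case one must read a constant fraction of it: take $A=I$, and let $B$ differ from $I$ in one unknown position.

We ask whether a *typical* factorization of a sparse matrix has to be read. Fix $C$ and parametrize its factorizations by $A=CB^{-1}$. The algorithm learns about $A$ and $B$ only by reading their entries. In the *Gaussian model*, $B$ has independent standard normal entries. We prove the following.

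1. Let $C$ be invertible with at most $k=o(N)$ nonzeros in each row and column. For almost every $B$, a fixed set of $(2+o(1))N^{3/2}k^{1/2}$ entries determines $C$ among such matrices. Exact recovery cannot be achieved with a smaller constant, even adaptively and with known support (Theorems 8 and 10).
2. In the Gaussian model, such a $C$ can be computed to $N^{o(1)}$ bits with $O(N^{11/6+\epsilon})$ operations, provided that $k$ and its condition number are $N^{o(1)}$ (Theorem 7).
3. In the Gaussian model, an integer matrix $C$ with squared row norms at most $k$ and stable rank $\Omega(N)$ can be computed exactly with $O(N^{11/6+\epsilon}k^{5/12})$ operations, for $k\le N^\beta$ and any fixed $\beta<2/5$ (Corollary 6). This is subquadratic.

The algorithms succeed with high probability. The stated exponents use the bound $\omega\le 9/4$ on the exponent of matrix multiplication [11]. Any bound $\omega<5/2$ already makes the second result subquadratic.

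The closest earlier method that reads only part of the input samples $s$ columns of $A$ and the matching rows of $B$ [7]. Reweighting the sampled terms was studied in [2]. In the Gaussian model, uniform sampling has entrywise error of order $\sqrt{N/s}$ times the row norm of $C$, which exceeds the entries being estimated. We insert an $s\times s$ weight matrix between the two samples. For products of large stable rank, this gives useful estimates once $s$ is somewhat larger than $\sqrt N$. The quantity $\sqrt{Nk}$ also appears in the two-sided sketches of Dasarathy et al. [6], but forming those sketches of $AB$ reads both factors in full.

## 2 Preliminaries

Matrices are real, and arithmetic operations and comparisons have unit cost. We write $X_i$ for the $i^{\rm th}$ row of $X$, $X_{[s]}$ for its first $s$ rows, and $X^{[s]}$ for its first $s$ columns. The spectral, Frobenius and largest-entry norms are $\|X\|$, $\|X\|_{\rm F}$ and $\|X\|_{\max}$. The *stable rank* of $X$ is $\|X\|_{\rm F}^2/\|X\|^2$. Throughout,

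$$f=\|C\|_{\rm F}^2,\qquad r=f/\|C\|^2 .$$

Let $\mathcal S_k$ be the set of invertible $N\times N$ matrices with at most $k$ nonzeros in each row and column.

"With high probability" means with failure probability $O(N^{-a})$ for any prescribed constant $a$. Implied constants, and the sufficiently large constant $c$, may depend on $a$. We take union bounds over polynomially many events without comment.

For a standard Gaussian vector $g$, the Hanson–Wright inequality [13] states that

$$\Pr\big[|g^TMg-\operatorname{tr}M|>t\big]\le 2\exp\big(-\Omega(\min\{t^2/\|M\|_{\rm F}^2,\ t/\|M\|\})\big).$$

Let $\Gamma$ be a Gaussian matrix with $s\ge c\log N$ columns. For fixed vectors $a,b$ and a fixed $s\times s$ matrix $M$, it follows that with high probability

$$\frac{a^T\Gamma M\Gamma^Tb}{s}=a^Tb\,\frac{\operatorname{tr}M}{s}+O\Big(\|a\|\,\|b\|\,\|M\|\sqrt{\tfrac{\log N}{s}}\Big).\tag{1}$$

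Let $X$ be fixed with at most $N$ rows. Summing (1) over its rows gives

$$\|X\Gamma\|_{\rm F}^2=s\|X\|_{\rm F}^2\Big(1+O\Big(\sqrt{\tfrac{\log N}{s}}\Big)\Big).\tag{2}$$

If $X$ has stable rank $r_X\ge s$, then Hanson–Wright and a $1/4$-net of the unit sphere of $\mathbb R^s$ give, with high probability,

$$\Big\|\frac{\Gamma^TX^TX\Gamma}{\|X\|_{\rm F}^2}-I\Big\|=O\big(\sqrt{s/r_X}\big).\tag{3}$$

### 2.1 Finding Large Entries

We will need the large entries of a thin product without forming the product. The following lemma combines CountSketch [5] with the aggregation of vectors used by Valiant [17]; compare also [12].

**Lemma 2** *Let $E$ be given as a product of an $N\times s$ and an $s\times N$ matrix, where $s\le N$. Suppose that all rows and columns of $E$ have norm at most $\Lambda$. Given $\Lambda$ and $\tau>0$, one can with high probability list the nonzero entries of a matrix $\widetilde E$ with $\|\widetilde E-E\|_{\max}\le\tau$, using*

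$$O\big(N^\epsilon\,(Ns+s^\omega+N(\Lambda/\tau)^2s^{\omega-2})\big)$$

*operations.*

*Proof:* Let $n=\lceil c\sqrt{N\log N}\,\Lambda/\tau\rceil$. If $n\ge N$, multiply directly. Otherwise, independently hash the rows of the first factor and the columns of the second into $n$ buckets each. Add the vectors in each bucket with independent random signs, and multiply the two resulting matrices. After correcting its sign, the cell that receives $(i,j)$ estimates $E_{ij}$ with mean square error at most

$$2\Lambda^2/n+N\Lambda^2/n^2\le 3N\Lambda^2/n^2 .$$

Using the same hashes and signs, repeat this once for each bit of the pair $(i,j)$, setting to zero the rows or columns whose index has that bit equal to 0. By Chebyshev's inequality, all $O(\log N)$ estimates for a given position are within $\tau/4$ of their means with probability at least $0.9$. Each cell proposes one position, whose bits indicate which of its masked values have magnitude at least $\tau/2$. Thus a position with $|E_{ij}|\ge\tau$ is proposed with probability at least $0.9$.

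Run $O(\log N)$ independent trials. With high probability every such position is proposed, and the median of the unmasked estimates is within $\tau/4$ of $E_{ij}$ at all $N^2$ positions. Output these medians at the proposed positions. Each product costs $O(N^\epsilon(n^2s^{\omega-2}+s^\omega))$ operations. □

## 3 Approximating Matrix Products from Few Entries

In this section we work in the Gaussian model. For $m\le r$, let $U$ consist of the first $m$ columns of $B^{-1}$, so that $A^{[m]}=CU$. The column space $\mathcal Q_m$ of $U$ is the orthogonal complement of the last $N-m$ rows of $B$. Hence $\mathcal Q_m$ is uniformly distributed and independent of $B_{[m]}$, and $CU$ almost surely has full column rank. Define

$$H_m=\big((A^{[m]})^TA^{[m]}\big)^{-1},\qquad P_m=UH_mU^T=U(U^TC^TCU)^{-1}U^T .$$

The matrix $U$ is badly conditioned and depends on $B_{[m]}$. However, $P_m$ is unchanged when $U$ is replaced by any other basis of $\mathcal Q_m$. It is therefore independent of $B_{[m]}$.

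**Lemma 3** *Let $c\log N\le m\le r/c$ and $P=(f/m)P_m$. For fixed unit vectors $a,b$, with high probability*

$$\|P\|=O(N/m),\qquad a^TPb=a^Tb+O\Big(\frac mr+\sqrt{\frac{\log N}{m}}\Big).$$

*Proof:* We may assume that $\mathcal Q_m$ is spanned by an $N\times m$ Gaussian matrix $\Gamma$. Put $\Sigma=C^TC$ and $K=\Gamma^T\Sigma\Gamma/f$, so that $P=\Gamma K^{-1}\Gamma^T/m$. By (3) we have $\|K-I\|=O(\sqrt{m/r})$ and $\|\Gamma\|^2=O(N)$. This proves the first claim. It also shows that $\|K^{-1}-(2I-K)\|=O(m/r)$, so (2) gives

$$\frac{\operatorname{tr}K^{-1}}m=1+O\Big(\frac mr+\sqrt{\frac{\log N}{m}}\Big).\tag{4}$$

Let $V$ have two orthonormal columns whose span contains $a$ and $b$. The matrices $\Gamma_1=V^T\Gamma$ and $\Gamma_2=\Gamma-V\Gamma_1$ are independent. With $K_2=\Gamma_2^T\Sigma\Gamma_2/f$,

$$f(K-K_2)=\Gamma_1^TV^T\Sigma\Gamma+\Gamma^T\Sigma V\Gamma_1-\Gamma_1^TV^T\Sigma V\Gamma_1 .$$

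By (2), $\|\Gamma_1\|=O(\sqrt m)$ and $\|V^T\Sigma\Gamma\|=O(\|\Sigma\|\sqrt m)$. Thus $\|K-K_2\|$ and $\|K^{-1}-K_2^{-1}\|$ are $O(m/r)$, and

$$a^TPb=\frac{a^T\Gamma K_2^{-1}\Gamma^Tb}{m}+O(m/r).$$

The vectors $\Gamma^Ta$ and $\Gamma^Tb$ depend only on $\Gamma_1$. Condition on $\Gamma_2$, apply (1) with $M=K_2^{-1}$, and use (4). □

Now let $s\le m$ and $G=B_{[s]}$. Our estimate of the product is

$$\widehat C=\frac{N\,CP_mG^TG}{\operatorname{tr}(GP_mG^T)}.\tag{5}$$

This is computable from $A^{[m]}$ and $B_{[s]}$. Indeed, $GU=(I\ \ 0)$, so $CP_mG^T$ consists of the first $s$ columns of $A^{[m]}H_m$, and $GP_mG^T$ is the leading $s\times s$ block of $H_m$. For $m=s$ we simply have

$$\widehat C=\frac{N}{\operatorname{tr}H_s}\,A^{[s]}H_sB_{[s]}.\tag{6}$$

**Theorem 4** *Let $c\log N\le s\le m\le r/c$, and let $\rho\ge\max_i\|C_i\|$. In the Gaussian model, with high probability,*

$$|\widehat C_{ij}-C_{ij}|=O\Big(\frac{\sqrt{N\log N}}{s}+\frac mr\Big)\|C_i\|\quad\text{for all }i,j,$$

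*and all rows and columns of $\widehat C$ have norm $O(\rho N\sqrt{\log N}/s)$.*

*Proof:* Let $P$ be as in Lemma 3, and put $\mu=m/r+\sqrt{(\log N)/s}$. Applying the lemma to the diagonal entries gives $\operatorname{tr}P=N(1+O(\mu))$. Since $G$ is independent of $P$, (2) gives

$$\operatorname{tr}(GP_mG^T)=(1+O(\mu))\,Nsm/f.\tag{7}$$

Hence $\widehat C$ is a scalar $1+O(\mu)$ times $CPG^TG/s$. Lemma 3 also gives

$$(CP)_{ij}=C_{ij}+O(\mu)\|C_i\|,\qquad \|C_iP\|^2\le\|P\|\,C_iPC_i^T=O(N/m)\|C_i\|^2 .$$

By (1), conditionally on $P$, entry $(i,j)$ of $CP(G^TG/s-I)$ is $O(\|C_i\|\sqrt{N\log N}/s)$. This proves the error bound.

The rows and columns of $CP(G^TG/s-I)$ then have the required norms, and so do the rows of $CP$. Finally, column $j$ of $CP$ has norm at most

$$\|C\|\,\|Pe_j\|\le\rho\sqrt{N/r}\cdot O(\sqrt{N/m})=O(\rho N/s).\qquad\square$$

Ordinary sampling is (6) with $H_s$ replaced by $I$. To see why it fails, let $Q$ be an orthonormal basis of $\mathcal Q_s$ chosen independently of $G$, so that $U=Q(GQ)^{-1}$. Given $Q$ and $GQ$, entry $(i,j)$ of $(N/s)CUG$ is Gaussian with standard deviation

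$$(N/s)\,\|C_iQ(GQ)^{-1}\|\,\|(I-QQ^T)e_j\|.$$

The middle factor is distributed as $\|C_iQ\|/|g|$ for an independent standard normal $g$. For $s\le N/2$ the error is therefore $\Omega(\sqrt{N/s})\|C_i\|$ with constant probability.

To obtain a fast algorithm we proceed in two steps.

1. Read $A^{[s]}$ and $B_{[s]}$. Compute $H_s$ and $A^{[s]}H_s$ with $O(N^{1+\epsilon}s^{\omega-1})$ operations.
2. Apply Lemma 2 to the factored matrix (6), with $\Lambda=O(\rho N\sqrt{\log N}/s)$ and $\tau=\theta\rho/2$.

Theorem 4 and Lemma 2 give the following result.

**Theorem 5** *Suppose we are given $\rho\ge\max_i\|C_i\|$, a number $\theta\in(0,1)$, and an integer $s$ with*

$$c\sqrt{N\log N}/\theta\le s\le\theta r/c .$$

*In the Gaussian model, one can with high probability list the nonzero entries of a matrix $\widetilde C$ with $\|\widetilde C-C\|_{\max}\le\theta\rho$. The algorithm reads $2Ns$ entries and uses $O\big(N^\epsilon(Ns^{\omega-1}+N^3\theta^{-2}s^{\omega-4})\big)$ operations.*

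For integer products, take $\rho=\sqrt k$ and $\theta=1/(3\sqrt k)$, and round. The choices $s=\Theta(\sqrt{Nk\log N})$ and $s=\lceil N^{2/3}k^{1/3}\rceil$ give the two parts of the next corollary.

**Corollary 6** *Let $C$ be an integer matrix with $\|C_i\|^2\le k$ for all $i$. In the Gaussian model, $C$ can be computed exactly with high probability*

*(a) in polynomial time from $O(N^{3/2}\sqrt{k\log N})$ entries, if $r\ge ck\sqrt{N\log N}$;*

*(b) with $O(N^{(2\omega+1)/3+\epsilon}k^{(\omega-1)/3})$ operations, if $r\ge cN^{2/3}k^{5/6}$.*

For $\omega\le 9/4$ the last bound is $O(N^{11/6+\epsilon}k^{5/12})$.

### 3.1 Higher Accuracy

The error in Theorem 5 is only polynomially small. If $C$ is invertible, the identity $BC^{-1}A=I$ provides a residual whose size is proportional to the current error. This allows us to iterate.

**Theorem 7** *Let $C\in\mathcal S_k$ have singular values in $[1/\kappa,1]$. Let $T\ge1$ be an integer, and put $w=\max\{k,\kappa,T,\log N\}$. In the Gaussian model, given $k,\kappa,T$, one can with high probability list the nonzero entries of a matrix $D$ with $\|D-C\|_{\max}\le2^{-T}$, using $N^{(2\omega+1)/3+\epsilon}w^{O(1)}$ operations. Alternatively, one can do so in polynomial time while reading $N^{3/2}w^{O(1)}$ entries.*

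*Proof:* We may assume that $N$ is large and $w\le N^{1/60}$, since otherwise direct multiplication meets both bounds. Choose an integer $s$ with

$$w^{10}\sqrt N\le s\le N/w^{12}.$$

Let $G_0,\dots,G_T$ be the first $T+1$ blocks of $s$ rows of $B$, and let $m_t=(T+1+t)s$. The flag $\mathcal Q_{m_0}\subset\dots\subset\mathcal Q_{m_T}$ is uniformly distributed and independent of all the $G_t$. The input to round $t\ge1$ will depend only on the *past*, meaning the $G_u$ and $\mathcal Q_{m_u}$ with $u<t$ and the earlier random choices.

*The matrices used in round $t$.* Put $R_t=(f/s)(P_{m_t}-P_{m_{t-1}})$. Since $CP_mC^T$ is the orthogonal projector onto $C\mathcal Q_m$, the matrix $R_t$ is positive semidefinite. As $r\ge N/\kappa^2$, Lemma 3 gives

$$\|R_t\|=O(N/s),\qquad\|R_t-I\|_{\max}=O(w^{-8}).\tag{8}$$

We claim that every vector $y$ determined by the past satisfies, with high probability,

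$$y^TR_ty=O(\kappa^4)\|y\|^2.\tag{9}$$

Given the past, we may generate $\mathcal Q_{m_t}$ by adjoining the columns of a fresh $N\times s$ Gaussian matrix $\Gamma$. Let $\Pi$ be the orthogonal projector onto $C\mathcal Q_{m_{t-1}}$, and let $Z=(I-\Pi)C\Gamma$. Then $C(P_{m_t}-P_{m_{t-1}})C^T$ projects onto the column space of $Z$, so

$$y^TR_ty\le\frac fs\cdot\frac{\|Z^TC^{-T}y\|^2}{\sigma_{\min}(Z)^2}.$$

By (1), $\|Z^TC^{-T}y\|^2=O(\kappa^2s)\|y\|^2$. The matrix $(I-\Pi)C$ has norm at most 1 and squared Frobenius norm at least $N/(2\kappa^2)$. Thus (3) gives $\sigma_{\min}(Z)^2=\Omega(N/\kappa^2)$. Since $f\le N$, the claim follows.

*The invariant.* After round $t$ we will have a matrix $D$ with

$$\operatorname{supp}D\subseteq\operatorname{supp}C,\qquad\|C-D\|_{\max}\le\eta_t:=2^{-t}w^{-8}.$$

It suffices to find a matrix within $\eta_t/2$ of $C$ in every entry, and then delete its entries of magnitude at most $\eta_t/2$. In round 0 we use (5) with $m=m_0$, whose error is $O(w^{-9})$, followed by Lemma 2 with $\tau=\eta_0/4$. We also compute

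$$\lambda=\frac{Nm_0}{\operatorname{tr}(G_0P_{m_0}G_0^T)},$$

which equals $(1+O(w^{-9}))f/s$ by (7).

*Round $t\ge1$.* Write $\eta=\eta_{t-1}$ and $\Delta=C-D$. Sparsity gives $\|\Delta\|\le k\eta$, so the singular values of $D$ lie in $[1/(2\kappa),2]$. For a suitable $L=w^{O(1)}$, the matrix

$$W=\tfrac14D^T\sum_{l<L}\big(I-\tfrac14DD^T\big)^l$$

satisfies $\|DW-I\|\le\eta/N^2$. Put $F=WC-I$. Then

$$DF=\Delta+(DW-I)C,\qquad\|DF\|\le2k\eta,\qquad\|F\|\le4\kappa k\eta\le1 .$$

We estimate $\Delta$ by

$$E=\frac{\lambda s}{f}\,D\,\frac{G_t^TG_t}{s}\,FR_t(I+F)^T.\tag{10}$$

To compute this, let $U$ consist of the first $m_T$ columns of $B^{-1}$. Let $H'=H_{m_t}-H_{m_{t-1}}$, with both terms padded by zeros to order $m_T$, and let $Y=(I+F)U=WA^{[m_T]}$. Then

$$E=\frac\lambda s\,(DG_t^T)\cdot\big((G_tY-G_tU)H'Y^T\big).$$

Here $G_tU$ is a known block of rows of the identity, and $Y$ is obtained by $O(L)$ multiplications by the sparse matrices $D$ and $D^T$. Both factors of $E$ can thus be computed with $N^{1+\epsilon}s^{\omega-1}w^{O(1)}$ operations.

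Up to the scalar $\lambda s/f=1+O(w^{-9})$, the matrix (10) equals

$$DFR_t+DFR_tF^T+D\big(G_t^TG_t/s-I\big)FR_t(I+F)^T .$$

By (8), the first term is within $O(\eta/w)$ of $\Delta$ in every entry. By (9) and Cauchy–Schwarz, the entries of the second are $O(\kappa^5k^2\eta^2)=O(\eta/w)$. For the third, $\|R_ty\|^2\le\|R_t\|\,y^TR_ty$ shows that the columns of $FR_t(I+F)^T$ have norm $O(\kappa^3k\eta\sqrt{N/s})$. These columns and $D$ are independent of $G_t$. By (1), the entries of the third term are

$$O\big(\kappa^3k\eta\sqrt{N\log N}/s\big)=O(\eta/w).$$

Consequently $\|E-\Delta\|_{\max}\le\eta/8$.

The first two terms have spectral norm $O(k\eta N/s)$. Hence all rows and columns of $E$ have norm at most $w^{O(1)}\eta N/s$. Apply Lemma 2 with $\tau=\eta/8$. Then $D+\widetilde E$ is within $\eta/4=\eta_t/2$ of $C$ in every entry, as required.

Altogether we read $O(NTs)$ entries and use $N^\epsilon w^{O(1)}(Ns^{\omega-1}+N^3s^{\omega-4})$ operations. The two assertions follow by taking $s=\lceil N^{2/3}\rceil$ and $s=\lceil w^{10}\sqrt N\rceil$. □

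## 4 Determining Matrix Products Exactly

We now drop all assumptions on conditioning and on Gaussianity, and count the entries needed to determine a real product exactly.

**Theorem 8** *Let $1\le k\le N/6400$ and $s=\lfloor\sqrt{Nk}\rfloor+1$. For every $C\in\mathcal S_k$ and almost every $B$, the following holds with $A=CB^{-1}$. If $B'$ agrees with $B$ in rows $1,\dots,s$, if $A'$ agrees with $A$ in columns $1,s+1,\dots,2s$, and if $A'B'\in\mathcal S_k$, then $A'B'=C$. Thus $(2s+1)N$ entries determine $C$.*

*Proof:* Note that $s>80k$ and $N\ge6s$. Let $C'=A'B'$ and $X=C'^{-1}C$. Let $G=B_{[s]}$, and let $U$ consist of columns $s+1,\dots,2s$ of $B^{-1}$. Then $GU=0$, and $B'C'^{-1}A'=I$ implies

$$GXU=0.\tag{11}$$

If $X$ is a scalar matrix, the $(1,1)$ entry of the same identity forces $X=I$. It therefore suffices to show that, for almost every $B$, no nonscalar $X$ of this form satisfies (11). We count dimensions over $\mathbb C$.

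Put $d=\min_{z\in\mathbb C}\operatorname{rank}(X-zI)\ge1$. All candidates $C'$ form a family of dimension at most $Nk<s^2$. If $d\le4s$, then $C-zC'$ has rank $d$ for some $z\ne0$. This matrix has at most $2k$ nonzeros per row and column, and it is determined by $d$ of its rows and $d$ of its columns. The candidates with this value of $d$ thus form a family of dimension at most $4kd+1<sd/16$.

We show that, for fixed $X$, condition (11) has codimension at least $s^2$ if $d>4s$, and at least $sd/16$ otherwise. The pairs $(C',B)$ satisfying (11) with $d\ge1$ then have dimension less than $N^2$. Their projection to $B$ lies in a proper algebraic subset, whose real points have measure zero.

The group $GL_N$ acts transitively on the full rank pairs $(G,U)$ with $GU=0$, so we may compute codimension among these pairs. Let $Q$ be the column space of $U$, and let $j=\dim(Q+XQ)-s$. For fixed $U$, (11) imposes $sj$ independent linear conditions on $G$.

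*Case $d>4s$.* Choose the columns $u_1,\dots,u_s$ of $U$ in order, and let $V_l$ be the span of all $u_p$ and $Xu_p$ with $p<l$. Call step $l$ bad if $u_l$ and $Xu_l$ are dependent modulo $V_l$. This requires

$$u_l\in V_l\cup\bigcup_z(X-zI)^{-1}V_l .$$

That set has dimension at most $(2s-2)+(N-d)+1\le N-2s$. Since $\dim(Q+XQ)=2s-(s-j)$, at least $(s-j)/2$ steps are bad. The total codimension is at least $s(s-j)+sj=s^2$.

*Case $d\le4s$.* Let $X'=X-zI$ have rank $d$. Put $i=\dim(Q\cap\operatorname{im}X')$ and $q=\min\{d,s\}\ge d/4$, and observe that $\operatorname{rank}(X'U)\le i+j$. There are three possibilities.

- If $j\ge q/4$, the conditions on $G$ have codimension at least $sq/4$.
- If $i\ge q/4$, then $U$ has rank $s-i$ modulo $\operatorname{im}X'$. This has codimension $i(N-d-s+i)\ge sq/4$.
- Otherwise $\operatorname{rank}(X'U)<q/2$. As $X'U$ ranges over a space of $d\times s$ matrices, this has codimension at least $(s-q/2)(d-q/2)\ge sq/4$.

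In each case the codimension is at least $sd/16$. □

For the lower bound we use the tangent space test familiar from matrix completion [14]. It reduces the problem to the next lemma, whose proof adapts the method of generic initial ideals [8, Chapter 15]. Degeneration to Young diagrams has also been used to study border rank [15].

**Lemma 9** *Let $V,V'$ be spaces of $N\times N$ matrices with $\dim V+\dim V'\le M$, and suppose that $\xi=\sqrt M/N\le1/4$. For almost every $N\times N$ matrix $Y$,*

$$\dim(YVY\cap V')\le\Big(\frac{M}{2(1-2\xi)N}\Big)^2 .$$

*Proof:* By semicontinuity it is enough to find one invertible $Y$ satisfying the bound. Take generic matrices $g,h$. Order the positions row by row, and let $\mathcal L$ be the set of positions that occur as the first nonzero entry of an element of $gVh$. Then $|\mathcal L|=\dim V$.

We claim that $\mathcal L$ is a Young diagram in the upper left corner. Let $V_i=\{X\in V:g_1X=\dots=g_{i-1}X=0\}$. Since $h$ is generic, $\mathcal L$ contains exactly the first $\dim(g_iV_i)$ positions of row $i$. Since a generic $g_i$ maximizes $\dim(g_iV_i)$,

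$$\dim(g_{i+1}V_{i+1})\le\dim(g_{i+1}V_i)\le\dim(g_iV_i).$$

This proves the claim. Likewise, scan $h^{-1}V'g^{-1}$ backwards, column by column. Its leading positions form a Young diagram $\mathcal L'$ in the lower right corner, with $|\mathcal L'|=\dim V'$.

Let $D_1=\operatorname{diag}(t^{Ni})$, $D_2=\operatorname{diag}(t^i)$ and $Y=hD_1D_2g$. Then $YVY\cap V'$ has the same dimension as

$$D_1(gVh)D_2\ \cap\ D_2^{-1}(h^{-1}V'g^{-1})D_1^{-1}.$$

As $t\to0$, these two spaces converge to the coordinate subspaces on $\mathcal L$ and $\mathcal L'$. For small $t\ne0$ the dimension is therefore at most $|\mathcal L\cap\mathcal L'|$.

Write $i'=N+1-i$ and $j'=N+1-j$. A position $(i,j)\in\mathcal L\cap\mathcal L'$ satisfies $ij\le M$ and $i'j'\le M$. Hence either $i,j'\le\xi N$, or $j,i'\le\xi N$. Let $a_1,b_1$ be the largest values of $i,j'$ among positions of the first kind, and let $a_2,b_2$ be the largest values of $j,i'$ among those of the second kind. Empty maxima are zero.

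The diagram $\mathcal L$ has $a_1$ rows and $a_2$ columns of length at least $(1-\xi)N$. Thus $|\mathcal L|\ge(a_1+a_2)(1-2\xi)N$, and similarly $|\mathcal L'|\ge(b_1+b_2)(1-2\xi)N$. It follows that

$$|\mathcal L\cap\mathcal L'|\le a_1b_1+a_2b_2\le\frac{|\mathcal L|\,|\mathcal L'|}{(1-2\xi)^2N^2}\le\frac{M^2}{4(1-2\xi)^2N^2}.\qquad\square$$

**Theorem 10** *Let $1\le k\le N/6400$, and fix a set $\mathcal G$ of positions with exactly $k$ in every row and column. Draw $(C,B)$ from any distribution with a density on $\mathbb R^{\mathcal G}\times\mathbb R^{N\times N}$, and put $A=CB^{-1}$. Any algorithm that reads fewer than*

$$2\big(1-3(k/N)^{1/4}\big)N^{3/2}k^{1/2}$$

*entries of $A$ and $B$ outputs $C$ with probability zero. The algorithm may be adaptive and randomized, may know $\mathcal G$, and may compute arbitrary measurable functions.*

*Proof:* The pattern $\mathcal G$ contains a perfect matching, so $C\in\mathcal S_k$ almost surely. Fix the algorithm's random choices. There are finitely many sets of entries that it might read. Fix one, and let $\phi(C,B)$ list the values of these entries. It suffices to show that, for every measurable $\psi$, the set where $\psi(\phi(C,B))=C$ is null.

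Let $V_A$ and $V_B$ be the spaces of matrices supported on the positions read in $A$ and $B$. Differentiating $AB=C$ gives

$$\dot A=(\dot C-A\dot B)B^{-1}.$$

Suppose that, at some point, every vector in $\ker d\phi$ has $\dot C=0$. Then every linear functional of $\dot C$ can be written as $\langle X,\dot A\rangle+\langle X',\dot B\rangle$ with $X\in V_A$ and $X'\in V_B$. Setting $\dot C=0$ shows that

$$X'=B^{-T}C^TXB^{-T}.$$

There are $Nk$ independent functionals of $\dot C$. With $Y=B^{-T}$, we obtain

$$\dim\big(Y(C^TV_A)Y\cap V_B\big)\ge Nk .$$

For each invertible $C$ this contradicts Lemma 9 for almost every $B$, because $2\xi<3(k/N)^{1/4}$.

Hence, near almost every point, $\phi$ has constant rank and some entry of $C$ has a nonzero derivative along the fibers of $\phi$. Locally, each fiber therefore meets the set $\{\psi(\phi(C,B))=C\}$ inside a hypersurface of that fiber. Fubini's theorem completes the proof. □

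## 5 Discussion

We have shown that a sparse product can often be found without reading most of its factors. For products in $\mathcal S_k$ with $k=o(N)$, Theorems 8 and 10 place the generic threshold at $(2+o(1))N^{3/2}k^{1/2}$ entries.

Column sparsity alone, which suffices in Theorem 1, does not suffice in Theorem 8. Suppose $C$ is invertible and has fewer than $k$ nonzeros per column. A small change to any unread entry of $A$ alters only one row of $C$, so it produces another invertible product with at most $k$ nonzeros per column. Theorem 5, on the other hand, assumes neither sparsity nor invertibility. It applies to the compressible products of [10] whenever their stable rank is large enough.

Faster rectangular multiplication improves our running times. For $w=N^{o(1)}$, the dominant products in Theorem 7 have shapes $N^{2/3}\times N\times N^{2/3}$ and $N^{5/6}\times N^{2/3}\times N^{5/6}$. The bound $\omega(1,x,1)\le1+x+1/(4x)$ for $x\ge1/2$ [16] lowers the exponent from $11/6$ to $16/9$.

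Three questions remain open. Theorem 8 gives no efficient reconstruction for badly conditioned real products. Theorem 10 concerns exact recovery of real entries, so it does not show that Corollary 6 or Theorem 7 reads an optimal number of entries. Finally, we do not know whether $N^{3/2+o(1)}$ operations suffice in the Gaussian model, even when $C$ is a permutation matrix.
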